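# Finding All Solutions of Constrained Random Polynomial Systems of Large Degree at Nearly Optimal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic branch and bound procedure is given for listing all real solutions of $n$ polynomial equations of degree $d$ in $n$ variables, subject to variable bounds and possibly nonconvex inequalities. Its answer is correct whenever the equations have finitely many real projective zeros. Its average cost is analyzed in the real number model, for Kostlan random equations of fixed and sufficiently large degree. For arbitrary Lipschitz constraints with a nonempty feasible region, the cost is within a factor $O((1+\eta)^n)$ of the expected number of *nearly feasible* solutions, where $\eta>0$ is prescribed. For boxes with sides of constant size and random inequalities of bounded degree, it is within the same factor of the expected number of *feasible* solutions, which is a lower bound for every method. That number may be as small as $d^{\xi n}$ for any fixed $\xi>0$, whereas the equations alone have $d^{n/2}$ real solutions on average.

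**Keywords:** Global optimization, constrained systems of equations, all solutions, average complexity

## 1. Introduction

A constrained system of equations may have exponentially many solutions, so the cost of listing them should be compared with their number. Maranas and Floudas [14] showed that convex lower bounding and partitioning enclose all solutions of a twice differentiable constrained system in arbitrarily small rectangles after finitely many steps. Their result gives no bound on the number of steps, and the rectangles need not correspond one to one with the solutions. Quantitative results have since been obtained for three classes of methods: (i) algebraic methods; (ii) homotopy methods; and (iii) subdivision methods.

For $n$ equations of degree $d$, algebraic methods find the real zeros in $d^{O(n)}$ operations [4]. For generic systems, the Kronecker solver attains a cost nearly quadratic in the Bézout number $d^n$ [11]. Homotopy methods follow $d^n$ paths on a dense system [5]. In both cases the inequalities and bounds are checked afterwards. A homotopy that follows only real paths is available for certain sparse systems [9].

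Subdivision methods use the constraints during the search. The cluster analyses [8], [12] estimate the number of rectangles near one minimizer, and [19] bounds the depth of a root isolation method. The grid method of [7] finds all real zeros at a cost of order $(Cnd^2\,\mathrm{cond}^2)^{2n}$, up to smaller factors, where cond is a condition number. The work closest to the present one is that of Montanari and Subag [16] on random equations without inequalities. Their multiscale search finds one zero in about $(Cd\sqrt{n\log d})^n$ evaluations. Their Hessian descent finds one zero in polynomial time when about $\sqrt{n\log n}$ of the equations are omitted.

None of these bounds decreases with the fraction of zeros that are feasible. Kostlan random equations have $d^{n/2}$ real solutions on average [18], so no method that solves the equations first and imposes the constraints later can cost less than $d^{n/2}$. For large fixed $d$, the procedure below passes this barrier and, for the constraints of Theorem 2, reaches the optimal exponent. The cost bounds concern random polynomial equations, and are not claimed for the general equations of [14].

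The procedure uses the constraints to fathom rectangles. Near each remaining rectangle, all zeros turn out to lie in one connected set of points with small residual. This can be certified cheaply, and the set can then be covered by moving from neighbor to neighbor. The negative curvature behind the connectedness is the mechanism of [16], and the certificates use Barvinok's moment inequality [3]. Covering by neighbors is familiar from multiparameter continuation [10]. The topology of random solution sets has been studied by methods of physics in [13].

## 2. Problem Description

The problem is to find all $z\in\mathbb R^n$ satisfying

$$h_j(z)=0\ \ (j\le n),\qquad g_k(z)\le0\ \ (k\le q),\qquad z^L\le z\le z^U, \tag{S}$$

where the $h_j$ are polynomials of degree at most $d$. Infinite bounds are allowed.

Put $N=n+1$, let $f=(f_1,\dots,f_n)$ be the homogenized equations, and identify $z$ with the point $(1,z)/|(1,z)|$ of the unit sphere $S^n\subset\mathbb R^N$. Vector norms are Euclidean. The constraints are described by a *violation function*, meaning any 1-Lipschitz function $\nu:S^n\to[0,\infty)$. The problem becomes

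$$\text{find all } p\in S^n \text{ with } f(p)=0,\ \ \nu(p)=0. \tag{P}$$

For polynomial inequalities, written in homogenized form, take

$$\nu(p)=\max\{\operatorname{dist}(p,\mathcal C),\ |g(p)_+|/L\}. \tag{1}$$

Here $\mathcal C$ is the closed convex cone over the box, $g_+$ is the positive part of $g$, and $L$ is a Lipschitz constant of $g$. The solutions of (S) are then the solutions of (P) with $p_0>0$.

An *$\epsilon$-list* has one entry for each member of a set of zeros of $f$ on $S^n$, within distance $\epsilon$ of that member. The set must contain every zero with $\nu=0$ and no zero with $\nu>\epsilon$. Arithmetic operations on reals, comparisons, square roots and memory accesses have unit cost.

A *Kostlan form* of degree $d$ has independent centered Gaussian coefficients, that of $x^\alpha$ having variance $d!/\alpha!$. Its law is orthogonally invariant. A system of $n$ independent Kostlan forms has $2d^{n/2}$ zeros on $S^n$ on average [18]. Hence, with $\mu$ the uniform probability measure on $S^n$, the expected number of zeros with $\nu\le\delta$ is

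$$Z(\delta)=2d^{n/2}\,\mu\{\nu\le\delta\}.$$

**THEOREM 1** *For every $\eta>0$ there are $d_0$ and $A_0$ with the following property. If $d\ge d_0$ and $(\log d)^3/\sqrt d\le\delta\le1$, there is a deterministic procedure such that:*

*(i) It returns an $\epsilon$-list for every $n$, every $\epsilon\in(0,1]$, every violation function $\nu$, and every $f$ with finitely many zeros on $S^n$.*

*(ii) For every fixed $\nu$ and independent Kostlan forms $f_j$, its expected number of operations and evaluations of $\nu$ is at most*

$$C(d,\eta)\,\big[(1+\eta)^nZ(\delta)+(A_0/\delta)^n\big]\log(2/\epsilon).$$

A cap of radius $\delta$ has measure at least $\frac12(\delta/2)^n$ [1, Lemma 2.3]. Therefore, if $\nu$ vanishes somewhere, $\delta\ge d^{-1/5}$ and $d$ is large, the second term can be omitted. In the next statement the tolerance $\delta$ disappears as well.

**THEOREM 2** *Fix $\eta>0$, $w\in(0,1]$, $\xi\in(0,\frac12)$ and an integer $b\ge1$, and let $d$ be sufficiently large in terms of these. Suppose that in (S):*

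*(a) the box contains an axis-parallel cube of side $w$ lying in $[-1/w,1/w]^n$;*

*(b) $0\le q\le(\frac12-\xi)\,n\log_2d$;*

*(c) the homogenized $h_j$ and $g_k$ are independent Kostlan forms of degrees $d$ and $b$.*

*Let $Z$ be the expected number of solutions of (S). Then a deterministic procedure computes a valid $L$ and an $\epsilon$-list for (1) in at most*

$$C(d,\eta,w,\xi,b)\,(1+\eta)^n\,Z\,\log(2/\epsilon)$$

*operations on average. Every procedure needs at least $Z$ on average.*

On rare inputs the following *algebraic method* is used. By [4, Section 12.6], a finite set meeting every connected component of $\{f=0\}\cap S^n$ can be computed in $d^{O(n)}$ operations, as real univariate representations of degree $d^{O(n)}$. Equality of two such points, and the sign of a linear function at one of them, are sentences in at most two real variables, decidable in $d^{O(n)}$ operations [4]. If the zeros are finite in number, removing duplicates and bisecting approximates each of them once to within $\epsilon/2$. Keeping the approximations with $\nu\le\epsilon/2$ gives an $\epsilon$-list. The cost is at most $d^{C_0n}\log(2/\epsilon)$, with $C_0$ absolute.

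## 3. Certified Bounds

From now on $\eta\le1/10$, $d$ is large in terms of $\eta$, and $n$ is large in terms of both. Smaller $n$ are handled by the algebraic method. Constants in $O(\cdot)$ may depend on $d$ and $\eta$, and "polynomial" means polynomial in $n$. The unit ball $\mathbb B\subset\mathbb R^N$ has volume $\omega_N\le(2\pi e/N)^{N/2}\le(5/\sqrt N)^N$.

Put $\theta=\eta/100$. Choose an integer $T\ge9$, and then $s\in(0,\eta/2]$, such that

$$T^{2/T}\Big(1+\frac2{T-1}\Big)\le e^\eta,\qquad (9/\theta)^{4s}\le e^\eta,\qquad(1+48T^2)^{4s}\le e^\eta .$$

Put $m=\lfloor4sn\rfloor$. The choice of $T$ gives

$$\#\{k\in\mathbb Z^N:|k|^2\le2N/T\}\le T^{2N/T}\Big(\sum_{j\in\mathbb Z}T^{-j^2}\Big)^N\le e^{\eta N}. \tag{2}$$

All sets of lattice points used below can be listed coordinate by coordinate, with polynomial work per point.

**THEOREM 3** *If a convex body $\mathcal K\subset\mathbb R^N$ contains an axis-parallel cube of diameter $\Delta$, and $r\le\theta\Delta/\sqrt T$, then $\operatorname{vol}(\mathcal K+r\mathbb B)\le e^{2\eta N}\operatorname{vol}\mathcal K$.*

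**Proof:** Let $a=\theta\Delta/\sqrt N$. Rounding toward zero writes each point of $r\mathbb B$ as $ak+y$, with $k\in\mathbb Z^N$, $|k|^2\le N/T$ and $y\in[-a,a]^N$. The set $\mathcal K+[-a,a]^N$ lies in a translate of $(1+2\theta)\mathcal K$. Now apply (2). ■

The next statement is a form of Barvinok's inequality [3]. Its norms refer to the uniform probability measure.

**THEOREM 4** *There are $\gamma\in(0,1]$ and $A\ge1$, depending only on $\eta$, with the following property. Fix $K\ge1$ and, for large $n$, let $k$ be the power of two with $\gamma n/2<Kk\le\gamma n$. Let $\psi$ be a polynomial of degree at most $K$ on a product of at most two unit spheres, each in at most $N$ variables. Then $\operatorname{ub}(\psi):=A^K\|\psi\|_{2k}$ is at least $\|\psi\|_\infty$, and is computable in $O(e^{\eta n})$ operations.*

**Proof:** Put $A^2=e(1+8/\gamma)$. The restrictions of polynomials of degree at most $Kk$ form a space $E$ with $\dim E\le\binom{2N+Kk}{Kk}\le A^{2Kk}$. This space is invariant under a transitive group of isometries, so the squares of an orthonormal basis sum to the constant $\dim E$. By Cauchy–Schwarz, $\|\psi^k\|_\infty^2\le\dim E\,\|\psi^k\|_2^2$, which is the inequality.

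There are at most $A^{4\gamma n}$ monomials of degree at most $2Kk$, and their integrals are explicit [3, Lemma 3.2]. Expanding and integrating $\psi^{2k}$ takes time polynomial in $n$ and in this number. Since $\gamma\log A\to0$ as $\gamma\to0$, a small $\gamma$ suffices. ■

### 3.1. Bounds on Derivatives

Random equations vary on the scale $1/\sqrt d$, so the sphere is enlarged. For $x\in\mathbb R^N\setminus\{0\}$ define

$$F(x)=n^{-1/2}f(x/|x|),\qquad G(x)=\big(F(x),\ |x|-\sqrt d\big).$$

The zeros of $G$ are the zeros of $f$ on the sphere $\Sigma$ of radius $\sqrt d$.

For a vector $\phi$ of forms of degree $j$, let $\|\phi\|$ be the maximum of $|\phi|$ on the unit sphere. By Banach's theorem [2], the associated symmetric multilinear map has the same norm. Thus $\phi$ is $j\|\phi\|$-Lipschitz on the unit ball, and $|\phi(y)|\le\|\phi\|(\sqrt2|y|)^j$ for complex $y$.

Suppose that $\phi$ consists of at most $n\log d$ independent Kostlan forms of degree $j\le d$ in at most $N$ variables. Then, for an absolute constant $C_1$,

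$$\Pr\big\{\|\phi\|>C_1\sqrt{n\log d}\,\big\}\le d^{-(C_0+2)n}. \tag{3}$$

Indeed, at each unit vector $\phi$ is standard Gaussian, so its length exceeds $\sqrt{n\log d}+u$ with probability at most $e^{-u^2/2}$. For $j\ge1$, the norm $\|\phi\|$ is at most twice the maximum over a $1/(2j)$-net of at most $(5j)^N$ points.

**THEOREM 5** *There is $B=C(\eta)\sqrt{\log d}\ge1$ and, for each $p\in S^n$, a test of cost $O(e^{\eta n})$ such that:*

*(i) If the test accepts, then*

$$\|D^iF\|\le B\ \ (0\le i\le3),\qquad\|DG\|,\ \|D^2G\|\le B \tag{4}$$

*within distance $6$ of the segment $\{\tau p:\sqrt d/2\le\tau\le2\sqrt d\}$.*

*(ii) It rejects a Kostlan system with probability at most $(d+1)d^{-(C_0+2)n}$.*

**Proof:** In orthonormal coordinates $y$ on $p^\perp$, expand

$$f(\tau p+y)=\sum_{j=0}^d\binom dj^{1/2}\tau^{d-j}\phi_j(y).$$

Accept if $|\phi_0|^2\le C_1^2n\log d$ and $\operatorname{ub}(|\phi_j|^2)\le A^{2j}C_1^2n\log d$ for $j\ge1$. For Kostlan $f$, each $\phi_j$ is a Kostlan system of degree $j$. Since $\operatorname{ub}(|\phi_j|^2)\le A^{2j}\|\phi_j\|^2$, part (ii) follows from (3).

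On acceptance, $\|\phi_j\|\le A^jC_1\sqrt{n\log d}$ for all $j$. At complex points within distance $7$ of the segment, $|\tau|\ge\sqrt d/4$ and $|y/\tau|\le28/\sqrt d$. There $F$ extends holomorphically as

$$n^{-1/2}\Big(1+\frac{y^{\mathsf T}y}{\tau^2}\Big)^{-d/2}\sum_j\binom dj^{1/2}\phi_j(y/\tau).$$

Its norm is at most $e^{784}C_1\sqrt{\log d}\,\sum_j(40A)^j/\sqrt{j!}$. Cauchy's estimates give the bounds on $F$. The first two derivatives of $|x|$ have norm at most one in this region. ■

### 3.2. Bounds on Eigenvalues

Let $r_0$ be the largest power of two not exceeding $\theta s/(4T^4B)$, and put

$$\beta=\Big(\frac{\theta sr_0}{96B}\Big)^2,\qquad t=8\beta^{3/2},\qquad\kappa=\frac{\beta^2}2,\qquad\rho=\frac{2B}{\sqrt\kappa}.$$

Then $5\le\rho\le C(\eta)(\log d)^{5/2}$. For unit vectors $p\in\mathbb R^N$ and $\lambda\in\mathbb R^n$, and for $\tau\in\{0,t\}$, let $M_\tau(p,\lambda)$ be the restriction to $p^\perp$ of the quadratic form

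$$\frac{Df(p)^{\mathsf T}Df(p)}{nd}+\frac{\tau\sum_j\lambda_jD^2f_j(p)}{\sqrt{nd(d-1)}}.$$

Two properties are required for all $(p,\lambda)$.

**Property 1:** $M_0(p,\lambda)$ has at most $m$ eigenvalues $\le9s^2$.

**Property 2:** $M_t(p,\lambda)$ has at least two eigenvalues $\le-4\kappa$.

**THEOREM 6** *There is a test of cost $O(e^{\eta n})$ that accepts only systems with Properties 1 and 2, and rejects a Kostlan system with probability $n^{-\Omega(n)}$.*

The proof is in Appendix A. Properties 1 and 2 are assumed until the end of Section 5.

Let $\mathcal A=\{x:\frac34\sqrt d\le|x|\le\frac43\sqrt d\}$. A point $x\in\mathcal A$ is *certified* if (4) holds on $x+\mathbb B$. For $p=x/|x|$ and a unit vector $v\perp p$,

$$DF(x)p=0,\qquad DF(x)v=\frac{Df(p)v}{|x|\sqrt n},\qquad D^2F(x)[v,v]=\frac{D^2f(p)[v,v]-d\,f(p)}{|x|^2\sqrt n}. \tag{5}$$

Two consequences hold on $\mathcal A$. First, by Property 1, $DG(x)$ has at most $m$ singular values below $2s$. Second, suppose $|F(x)|\ge2t$ and put $\lambda=F(x)/|F(x)|$. If $M_t[v,v]<0$, then $\sum_j\lambda_jD^2f_j(p)[v,v]<0$. Since $|F|\sqrt{1-1/d}\ge t$, it follows from (5) that

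$$\tfrac12D^2(|F|^2)(x)[v,v]\le\tfrac9{16}M_t(p,\lambda)[v,v]. \tag{6}$$

## 4. Convex Lower Bounding of the Residual

Let $x$ be certified, $J=DG(x)$ and $r\le r_0$. On the ball of radius $r$ about $x$, the convex function $|G(x)+J(y-x)|-Br^2/2$ underestimates $|G(y)|$. Branching is needed only in the few directions in which this function is nearly flat.

To find them, apply Jacobi rotations to $J^{\mathsf T}J$ until the off-diagonal part has Frobenius norm at most $s^2$. A rotation at the largest entry multiplies the square of that norm by at most $1-N^{-2}$, so the work is polynomial. Let $U$ be spanned by the basis vectors with diagonal entry at least $2s^2$, and let $V=U^\perp$. Then

$$|Ju|\ge s|u|\ \ (u\in U),\qquad|Jv|<2s|v|\ \ (0\ne v\in V),\qquad\dim V\le m. \tag{7}$$

In $V$, take the cubic lattice of spacing $\theta r/\sqrt{\dim V}$, or just the origin if $V=0$. For each lattice point $v'$ of norm at most $(1+\theta)r$, let $u'$ solve the convex least squares problem

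$$\min_{u\in U}|G(x)+J(u+v')|. \tag{R}$$

The points $x+u'+v'$ are the *children* of $x$ at scale $r$. By comparison of volumes, their number is at most $(9/\theta)^m\le e^{\eta n}$.

**THEOREM 7** *If $|y-x|\le r$ and $|G(y)|\le\theta sr$, then some child $x'$ satisfies $|x'-y|\le5\theta r$ and $|G(x')|\le5\theta sr$.*

**Proof:** Write $y-x=u+v$ with $u\in U$, $v\in V$, and choose $v'$ within $\theta r$ of $v$. Since $Br\le\theta s$,

$$|G(x)+J(u+v')|\le\theta sr+Br^2/2+2\theta sr\le4\theta sr.$$

By orthogonality in (R), the optimal residual and $|J(u-u')|$ are both at most $4\theta sr$. Hence $|u-u'|\le4\theta r$ and $|x'-y|\le5\theta r$. Finally $|x'-x|\le\sqrt2\,r$, so $|G(x')|\le4\theta sr+Br^2\le5\theta sr$. ■

A set $X$ is *$r$-admissible* if its points are certified, satisfy $|G|\le10\theta sr$, and are more than $r/2$ apart. To *offer* a certified point $x$ with $|G(x)|\le10\theta sr$ is to add it to $X$ unless $X$ has a point within $r/2$ of it. Comparing $x$ with all of $X$ would square the cost. This is avoided with diagonally shifted grids, a device from nearest neighbor searching [6].

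**THEOREM 8** *If $r\le r_0$ and $\log(1/r)=O(n)$, an $r$-admissible set can be stored so that each offer costs $e^{\eta N}$ times a polynomial.*

**Proof:** Put $a=T^2r/\sqrt N$. For $j=0,\dots,T-1$, store each $y\in X$ in a balanced search tree under the key $k_j(y)=(\lfloor y_i/a+j/T\rfloor)_i$. Keys are found by bisection and $\log|X|=O(n^2)$, so a tree operation has polynomial cost.

For each $i$, the number $x_i/a+j/T$ is closer than $1/(2T)$ to an integer for at most one $j$. Choose $j$ for which this happens in at most $N/T$ coordinates. Suppose $|y-x|\le r$, and put $\tau_i=|y_i-x_i|/a$ and $k=k_j(y)-k_j(x)$. If $\tau_i<1/(2T)$, then $|k_i|\le1$, and $k_i=0$ outside those coordinates. Otherwise $|k_i|\le\tau_i+1\le3T\tau_i$. Thus

$$|k|^2\le N/T+9T^2\cdot N/T^4\le2N/T.$$

By (2), it suffices to look up $e^{\eta N}$ keys. Every point retrieved is within $a(|k|+\sqrt N)\le2T^2r$ of $x$.

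It remains to count the retrieved points. Any two of them, $y$ and $y'$, satisfy

$$|J(y-y')|\le20\theta sr+4T^4Br^2\le sr/4 .$$

Write $y-y'=u+v$. By (7), $|u|\le r/4+2|v|$. Since $|y-y'|>r/2$, this gives $|v|>r/12$. The projections on $V$ are therefore $r/12$-separated in a ball of radius $2T^2r$. Their number is at most $(1+48T^2)^m\le e^{\eta n}$. ■

The size of an admissible set is controlled by a regularized form of Kac's counting integral. Put

$$\Lambda(y)=\det\big(DG(y)^{\mathsf T}DG(y)+s^2I\big)^{1/2}.$$

**THEOREM 9** *Let $X$ be $r$-admissible, with $r\le r_0$, and let $\varrho=(1+41\theta)sr/4$. Then*

$$|X|\le\frac{e^{42\theta N}}{\omega_N\varrho^N}\int_{(X+\mathbb B)\cap\{|G|\le\varrho\}}\Lambda(y)\,dy.$$

**Proof:** For $x\in X$ consider the ellipsoid

$$E_x=\{x+v:\ |DG(x)v|^2+s^2|v|^2\le(sr/4)^2\}.$$

It lies within $r/4$ of $x$, so these ellipsoids are disjoint. Its volume is $\omega_N(sr/4)^N/\Lambda(x)$. On $E_x$,

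$$|G|\le10\theta sr+sr/4+Br^2/32\le\varrho.$$

The matrix obtained by stacking $DG$ on $sI$ has singular values at least $s$, and they change by at most $Br/4\le\theta s$ between $x$ and $y\in E_x$. Hence $\Lambda(x)\le(1+\theta)^N\Lambda(y)$. Integrate over $E_x$ and sum over $x$. ■

## 5. Connectedness Near a Rectangle

Put $\Delta=\theta\delta\sqrt d$, and let $Q\subset\mathbb R^N$ be an axis-parallel cube of diameter $\Delta$ that meets $\Sigma$. Let $\Omega_j=Q+j\rho\mathbb B$, and let $R_j$ be the set of points of $\mathcal A$ whose ray from the origin meets $\Omega_j$. Membership in $R_j$ is decided in polynomial time by minimizing a convex piecewise quadratic function of one variable.

Since $\delta\sqrt d\ge(\log d)^3$ and $d$ is large, $4\rho\le\theta\Delta/\sqrt T$. Together with Theorem 3, this gives

$$\operatorname{vol}\Omega_4\le e^{2\eta N}\operatorname{vol}Q,\qquad\big||x|-\sqrt d\big|\le2\theta\sqrt d\ \ \text{on }\Omega_4. \tag{8}$$

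**THEOREM 10** *Suppose that all points of $\Omega_1$ are certified. Then there is a connected set $W\subset\Sigma\cap R_1$ that contains every zero of $G$ in $Q$, and on which $|G|\le\theta sr_0$. A point of $W$ can be computed in polynomial time.*

**Proof:** On $\Omega_1$ define

$$\Phi(x)=|F(x)|^2+\kappa\operatorname{dist}(x,Q)^2,\qquad a_0=(\theta sr_0/2)^2.$$

Then $\Phi\le B^2$ on $Q$, and $\Phi\ge4B^2$ on the boundary of $\Omega_1$. The choice of $\beta$ gives $4t^2+16B^2t^2/\kappa\le a_0$. Hence every point with $\Phi\ge a_0$ falls under one of two alternatives.

(a) $|F|\ge2t$. By Property 2 and (6), the Hessian of $|F|^2$ is at most $-4\kappa I$ on some plane.

(b) $|F|\le2t$ and $\kappa\operatorname{dist}(x,Q)\ge4Bt$. Let $\Pi$ be the projection on $Q$. Since $\frac12\nabla\Phi=DF^{\mathsf T}F+\kappa(x-\Pi x)$, it follows that $|\nabla\Phi|\ge4Bt$.

Mollify $\operatorname{dist}(\cdot,Q)^2$. This changes it arbitrarily little in $C^1$ and leaves its Hessian at most $2I$. A further small $C^2$ perturbation gives a Morse function $\tilde\Phi$ with $|\tilde\Phi-\Phi|\le a_0$. It has no critical point satisfying (b), and its Hessian has two negative eigenvalues wherever (a) holds.

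Choose regular values $a\in(2a_0,3a_0)$ and $a'\in(B^2+1,B^2+2)$. The set $\{\tilde\Phi\le a'\}$ is compact and lies in the interior of $\Omega_1$. Every critical point with value in $[a,a']$ has index at least two. By [15, Theorem 3.2 and Remark 3.3], this set is obtained from $\{\tilde\Phi\le a\}$, up to homotopy, by attaching cells of dimension at least two. Such cells neither create nor join components.

Consequently, the component of $\{\tilde\Phi\le a'\}$ containing $Q$ contains exactly one component $W_0$ of $\{\tilde\Phi\le a\}$. On $W_0$ one has $|F|^2\le4a_0$. Moreover, $W_0$ contains every point with $\Phi\le a_0$ that can be joined to $Q$ within $\{\Phi\le B^2\}$, and in particular every zero in $Q$. Let $W$ be the radial projection of $W_0$ on $\Sigma$.

To compute a point, descend from the center of $Q$ until $\Phi\le a_0$. At the current point $x$, the function $|F(y)|^2+\kappa|y-\Pi x|^2$ majorizes $\Phi(y)$ and equals it at $x$. Its second and third derivatives on $x+\mathbb B$ are bounded by $6B^2$ and $8B^2$.

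In case (a), Jacobi rotations give a unit vector $v\perp x$ with $M_t[v,v]\le-3\kappa$. Choose its sign so that $\nabla\Phi(x)\cdot v\le0$. By (6),

$$\Phi(x+\tau v)\le\Phi(x)-\kappa\tau^2/4\qquad\big(0\le\tau\le\kappa/(6B^2)\big).$$

In case (b), the unit vector $v$ opposite to the gradient gives

$$\Phi(x+\tau v)\le\Phi(x)-Bt\tau\qquad(0\le\tau\le t/B).$$

With full steps, the descent ends after $O(1)$ iterations, and its path stays in $\{\Phi\le B^2\}$. Its endpoint therefore lies in $W_0$. Project it on $\Sigma$. ■

## 6. Procedure for Locating All Solutions

### 6.1. Description

The constraints first eliminate cubes. In each remaining cube, $W$ is covered at scale $r_0$, and the cover is refined until the zeros separate. Let $\zeta$ be the largest power of two not exceeding $d^{-(C_0+2)n}$. Put $r_j=2^{-j}r_0$, and define $\ell=O(n)$ by $r_\ell=\zeta^3$.

A child at scale $r$ *survives* if it lies in $R_2$ and satisfies $|G|\le5\theta sr$. If any test rejects, the procedure stops and the algebraic method is used instead.

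### 6.2. Algorithmic Steps

**STEP 0** - *Eigenvalue Test.* Apply the test of Theorem 6.

**STEP 1** - *Fathoming by the Constraints.* Tile $\mathbb R^N$ by cubes of diameter $\Delta$. List those contained in $2\sqrt d\,\mathbb B$. Retain a cube if it meets $\Sigma$ and its center $c$ satisfies $\nu(c/|c|)\le\delta/2$. Perform Steps 2–4 for each retained cube $Q$.

**STEP 2** - *Derivative Tests.* Apply the test of Theorem 5 to the direction of each point of the lattice $(5/\sqrt N)\mathbb Z^N$ within $5/2$ of $\Omega_2$.

**STEP 3** - *Covering.* Let $X_0$ initially consist of the point given by Theorem 10. Process each point of $X_0$ once, including those added later, by offering its surviving children at scale $r_0$ to $X_0$.

**STEP 4** - *Refinement.* For $j=0,\dots,\ell-1$, form the surviving children at scale $r_j$ of the points of $X_j$. Offer them, at scale $r_{j+1}$, to an initially empty set $X_{j+1}$.

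**STEP 5** - *Isolation.* Test that $\sigma_{\min}(DG(x))\ge\zeta$ for every point $x$ of every set $X_\ell$. Offer all these points, at scale $8\zeta^2$, to a single set $X^*$.

**STEP 6** - *Output.* For each $x\in X^*$, apply the map $y\mapsto y-DG(x)^{-1}G(y)$ a total of $\lceil\log_2(2/\epsilon)\rceil$ times, starting at $x$. Output $p=y/|y|$ if $\nu(p)\le\epsilon/2$.

### 6.3. Convergence

**Proof of Theorem 1(i):** It may be assumed that all tests accept. In a cube meeting $\Sigma$, every direction $x/|x|$ is within $2\theta\delta\le\delta/2$ of $c/|c|$. So every feasible zero lies in a retained cube, and every retained cube lies in the cone over $\{\nu\le\delta\}$.

Each $x\in R_2$ equals $\tau x'$ for some $x'\in\Omega_2$ and $0<\tau\le2$. Some tested lattice point $y$ is within $5/2$ of $x'$, so $|x-\tau y|\le5$. By Theorem 5, $x$ is certified. Thus $X_j$ is $r_j$-admissible, and in particular finite.

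The points of $W$ within $r_0$ of $X_0$ form a nonempty closed subset of $W$. By Theorem 7, each of them is within $5\theta r_0$ of a child, which survives because $W\subset\Sigma\cap R_1$. It is therefore within $(\frac12+5\theta)r_0<r_0$ of $X_0$. So the subset is also open in $W$, and it equals $W$.

In particular, every zero in $Q$ is within $r_0$ of $X_0$. If a zero is within $r_j$ of $X_j$, Theorem 7 puts it within $5\theta r_j+r_j/4\le r_{j+1}$ of $X_{j+1}$. Hence every zero in $Q$ is within $\zeta^3$ of $X_\ell$.

For $x\in X_\ell$, the map of Step 6 is $\frac12$-Lipschitz on the ball of radius $\zeta/(2B)\ge6\zeta^2$ about $x$, and moves $x$ by at most $\zeta^2$. That ball therefore contains exactly one zero, which lies within $2\zeta^2$ of $x$. Two points have the same zero if and only if they are within $4\zeta^2$ of each other. So $X^*$ represents each of these zeros exactly once. Step 6 approximates their directions within $\epsilon/2$, and its output is an $\epsilon$-list. ■

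## 7. Computational Requirements

For Kostlan $f$ and fixed $p\in S^n$, invariance and inspection of the coefficients show that the following are independent:

- the standard Gaussian vector $f(p)$;
- the matrix $\Gamma=d^{-1/2}Df(p)|_{p^\perp}$, which has independent standard Gaussian entries;
- the matrices $(d(d-1))^{-1/2}D^2f_j(p)|_{p^\perp}$, which belong to the Gaussian orthogonal ensemble (GOE) with off-diagonal variance one.

The expected Gram determinant of $n-j$ columns of $\Gamma$ is $n!/j!$. Expansion in principal minors gives, for $u\ge0$,

$$\mathbb E\det\Big(\frac{\Gamma^{\mathsf T}\Gamma}n+u^2I\Big)=\frac{n!}{n^n}\sum_j\binom nj\frac{(u^2n)^j}{j!}\le\frac{n!}{n^n}\sum_j\frac{(un)^{2j}}{j!^2}\le\frac{n!}{n^n}e^{2un}. \tag{9}$$

**Proof of Theorem 1(ii):** The retained cubes do not depend on $f$. Fix one of them.

*Number of points.* Write $y=(\sqrt d+a)p$ with $p\in S^n$ and $|a|\le\varrho$, and put $c=\sqrt d/(\sqrt d+a)\ge\frac12$. Then $G(y)=(f(p)/\sqrt n,\,a)$. The singular values of $DG(y)$ are $1$ and those of $c\,\Gamma/\sqrt n$. So $\Lambda(y)$ is independent of $G(y)$, and (9) gives

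$$\mathbb E\Lambda(y)\le2c^n(n!/n^n)^{1/2}e^{2sn}.$$

The density of $f(p)/\sqrt n$ is at most $(n/2\pi)^{n/2}$, and $c^n\,dy=d^{n/2}\,da\,dp$, where $dp$ is surface measure. Therefore

$$\frac1{\omega_N\varrho^N}\,\mathbb E\int_{R_3\cap\{|G|\le\varrho\}}\Lambda\le2e^{2sn}\sqrt{n!}\,(2\pi)^{-n/2}\operatorname{area}(\Sigma\cap R_3).$$

By Stirling's formula, $\sqrt{n!}\,(2\pi)^{-n/2}=O(1/\omega_N)$. A ray meeting $\Omega_3$ meets $\Omega_4$ in a segment of length at least $2\rho\ge1$. By (8),

$$\operatorname{area}(\Sigma\cap R_3)\le(1-2\theta)^{-n}e^{2\eta N}\operatorname{vol}Q.$$

Count $X_j$ as empty if it is never formed. Since $X_j+\mathbb B\subset R_3$, Theorem 9 yields

$$\mathbb E|X_j|=O\big(e^{4\eta N}\operatorname{vol}Q/\omega_N\big). \tag{10}$$

*Work.* The lattice cells of Step 2 lie in $\Omega_3$ and have volume at least $\omega_N$. There are thus at most $e^{2\eta N}\operatorname{vol}Q/\omega_N$ tests for this cube. Each stored point costs $e^{2\eta N}$ times a polynomial, including the offers of its children, apart from the factor $\log(2/\epsilon)$ in Step 6.

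The retained cubes have disjoint interiors and lie in the cone over $\{\nu\le\delta\}$, within distance $(1+\theta)\sqrt d$ of the origin. Hence

$$\sum_Q\operatorname{vol}Q/\omega_N\le(1+\theta)^Nd^{N/2}\mu\{\nu\le\delta\}.$$

With (10), Steps 2–6 have expected cost $O(e^{7\eta n}Z(\delta)\log(2/\epsilon))$. Step 1 lists at most $(9/(\theta\delta))^N$ cubes, so Steps 0 and 1 cost $O((10/(\theta\delta))^n)$.

*Rejection.* Step 0 rejects with probability $n^{-\Omega(n)}$. Step 2 involves at most $(2\sqrt d)^N\le d^{2n}$ distinct lattice points, so it rejects with probability $O(d^{-C_0n})$.

Suppose that Step 5 rejects at $x$, and put $r=\zeta^3$. Every $y\in\Sigma$ within $r$ of $\sqrt d\,x/|x|$ satisfies

$$|F(y)|\le3Br,\qquad\sigma_{\min}(DG(y))\le2\zeta.$$

These points form a fraction at least $\frac12(r/(2\sqrt d))^n$ of $\Sigma$. At a fixed $y$ the two events are independent. The first has probability at most $(3\sqrt e\,Br)^n$. The second forces some column of $\Gamma$ to lie within $2n\zeta$ of the span of the others, which has probability at most $2n^2\zeta$. By Markov's inequality, Step 5 rejects with probability at most

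$$4n^2(10B\sqrt d)^n\zeta\le d^{-C_0n}.$$

The algebraic method therefore adds $O(\log(2/\epsilon))$ to the expected cost. Running the construction with a smaller $\eta$ gives the stated bound. ■

**Proof of Theorem 2:** Take $L=b\operatorname{ub}(|g|^2)^{1/2}$, which is a Lipschitz constant of $g$. If $q=0$ or $g=0$, omit $g$ from (1). The distance to $\mathcal C$ is found by minimizing a convex piecewise quadratic function of the homogenizing coordinate, so $\nu$ has polynomial cost. Apply Theorem 1 conditionally on $g$, with $\delta=d^{-\xi/2}$. By symmetry and independence of the $g_k$,

$$Z=2d^{n/2}\,2^{-q}\mu(\mathcal C).$$

Let $\mathcal K=\mathcal C\cap\mathbb B$, and let $c$ be the center of the cube in (a). Then $\mathcal K$ contains the cube

$$\frac w{2\sqrt N}\Big((1,c)+[-w^2/8,\,w^2/8]^N\Big),$$

of diameter $w^3/8$. Thus $\mu(\mathcal C)\ge(w^3/40)^N$. By (b), $Z\ge d^{\xi n}(w^3/40)^N$, so $(A_0/\delta)^n=O(Z)$ for large $d$.

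The part of $\mathbb B$ in the cone over $\{p:\operatorname{dist}(p,\mathcal C)\le\delta\}$ lies in $\mathcal K+\delta\mathbb B$. For large $d$, Theorem 3 therefore gives

$$\mu\{\operatorname{dist}(\cdot,\mathcal C)\le\delta\}\le e^{2\eta N}\mu(\mathcal C).$$

By (3), $L\le L_0:=bA^bC_1\sqrt{n\log d}$ except with probability at most $d^{-n}$. A standard Gaussian $u$ satisfies $\mathbb E\exp(-u_+^2/\delta)\le\frac12(1+\sqrt\delta)$. Hence, for each $p$ and large $d$,

$$\Pr\{|g(p)_+|\le\delta L_0\}\le2^{-q}\exp\big(\delta L_0^2+q\sqrt\delta\big)\le2^{-q}e^{\eta n}.$$

It follows that $\mathbb E_gZ(\delta)\le e^{3\eta N}Z+1$. The total expected cost is $O(e^{5\eta n}Z\log(2/\epsilon))$, and a smaller $\eta$ gives the upper bound. The lower bound holds because every solution needs its own entry in the list. ■

*Example 1.* With the bounds $z\ge0$ and no other inequalities, $Z=2^{-n}d^{n/2}$. For large $d$, the nonnegative solutions are found at a cost smaller by almost $2^n$ than the expected number of real solutions.

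*Example 2.* With no bounds and $\lfloor0.49\,n\log_2d\rfloor$ random quadratic inequalities, $Z\le2d^{n/100}$. For large $d$ and fixed $\epsilon$, the expected cost is $O((1+\eta)^nd^{n/100})$. The same equations have $d^{n/2}$ real solutions on average, and $d^n$ complex ones.

## 8. Summary and Conclusions

For square polynomial systems with finitely many real projective zeros, the procedure lists every feasible solution exactly once, to any accuracy. For Kostlan equations of large fixed degree, the finite convergence established in [14] is sharpened to an average cost governed by the number of nearly feasible solutions. Under the hypotheses of Theorem 2, that cost is optimal up to a factor $O((1+\eta)^n)$ at fixed accuracy.

The constants are very large, and no claim of practical efficiency is made. Small degrees, inequalities of the same degree as the equations, and nonpolynomial equations are not covered by the optimality result.

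## Appendix A. The Eigenvalue Test

**Proof of Theorem 6:** For every $(p,\lambda)$, the matrix $M_\tau(p,\lambda)$ has the law of

$$M=\Gamma^{\mathsf T}\Gamma/n+\tau Y/\sqrt n,\qquad Y=(\Gamma'+\Gamma'^{\mathsf T})/\sqrt2,$$

where $\Gamma$ and $\Gamma'$ are independent standard Gaussian matrices. The following limits in probability are classical [20]. The singular values of $\Gamma/\sqrt n$ have limiting density $\pi^{-1}\sqrt{4-u^2}$ on $[0,2]$. The eigenvalues of $Y/\sqrt n$ follow the semicircle law on $[-2,2]$. Both norms tend to $2$, so $\|M\|\le7$ with probability tending to one.

*Typical spectra.* With probability tending to one, the following two statements hold. For $\tau=0$, at most $3sn$ eigenvalues are below $16s^2$, because $8/\pi<3$. For $\tau=t$, at least $\beta n/6$ eigenvalues are at most $-8\kappa$.

To see the second, take the span of the right singular vectors of $\Gamma/\sqrt n$ for its $\lfloor\beta n\rfloor$ smallest singular values. These values are at most $2\beta$, since the limiting density exceeds $\frac12$ on $[0,1]$. By independence, the compression of $Y/\sqrt n$ to this span follows the semicircle law on $[-2\sqrt\beta,2\sqrt\beta]$, which gives mass more than $\frac16$ to $(-\infty,-\sqrt\beta]$. On the corresponding subspace, $M\le4\beta^2-t\sqrt\beta=-8\kappa$.

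*Reduction to traces.* For Property 1, let $\varphi$ equal $-1$ on $(-\infty,9s^2]$ and $0$ on $[16s^2,\infty)$, and put $a=-4s$. For Property 2, let $\varphi$ equal $1$ on $(-\infty,-8\kappa]$ and $0$ on $[-4\kappa,\infty)$, and put $a=\beta/12$. Interpolate linearly in both cases. For large $n$, it suffices to certify that $n^{-1}\operatorname{tr}\varphi(M_\tau)\ge a$ at every $(p,\lambda)$. By the previous step, there is a constant $\chi>0$ such that $n^{-1}\operatorname{tr}\varphi(M)\ge a+3\chi$ with probability tending to one.

Choose a polynomial $\varphi_1$ with $\varphi_1\le\varphi$ on $\mathbb R$ and $\varphi_1\ge\varphi-\chi$ on $[-7,7]$. To obtain it, approximate $\varphi$ from below on $[-9,9]$ and subtract a high even power of $u/8$. Put

$$\psi(p,\lambda)=n^{-1}\operatorname{tr}\varphi_1(M_\tau(p,\lambda)).$$

Writing the restriction to $p^\perp$ with the projector $I-pp^{\mathsf T}$ shows that $\psi$ is a polynomial of degree $K=O(1)$, computable in polynomial time. Let $\psi_0$ be its value at one fixed pair of unit vectors. The test accepts if

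$$\psi_0-\operatorname{ub}(\psi-\psi_0)\ge a.$$

Theorem 4 gives its validity and its cost.

*Probability of rejection.* Regard $\Psi=n^{-1}\operatorname{tr}\varphi_1(M)$ as a function of $(\Gamma,\Gamma')$. Its partial gradients are

$$2n^{-2}\,\Gamma\varphi_1'(M)\qquad\text{and}\qquad\sqrt2\,\tau n^{-3/2}\varphi_1'(M).$$

Thus $|\nabla\Psi|$ is at most $1/n$ times a fixed polynomial in $\|\Gamma\|/\sqrt n$ and $\|\Gamma'\|/\sqrt n$. Since $\Pr\{\|\Gamma\|>2\sqrt n+u\}\le e^{-u^2/2}$, its $L^{2k}$ norm is $O(1/n)$ for $k\le n$. The Maurey–Pisier inequality [17, Theorem 2.2] for smooth functions of a standard Gaussian vector gives

$$\|\Psi-\mathbb E\Psi\|_{L^{2k}}\le\tfrac\pi2\sqrt{2k}\,\big\||\nabla\Psi|\big\|_{L^{2k}}=O(n^{-1/2}).$$

Since $\Psi\ge a+2\chi$ with probability tending to one, it follows that $\mathbb E\Psi\ge a+\chi$ for large $n$. Rejection then requires

$$|\psi_0-\mathbb E\Psi|>\chi/2\qquad\text{or}\qquad\operatorname{ub}(\psi-\psi_0)>\chi/2.$$

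Take $k$ as in Theorem 4. By Fubini's theorem, both quantities have $L^{2k}$ norm $O(n^{-1/2})$. Since $k=\Omega(n)$, Markov's inequality bounds the probability of rejection by $n^{-\Omega(n)}$. ■

## References

1. K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, Cambridge University Press, 1997.
2. S. Banach. Über homogene Polynome in $(L^2)$. *Studia Math.*, 7, 1938.
3. A. Barvinok. Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. *Found. Comput. Math.*, 2, 2002. Numbering as in arXiv:math/0201020.
4. S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition, 2006.
5. C. Beltrán and M. Shub. The complexity and geometry of numerically solving polynomial systems. arXiv:1211.1528, 2012.
6. T.M. Chan. Approximate nearest neighbor queries revisited. *Discrete Comput. Geom.*, 20, 1998.
7. F. Cucker, T. Krick, G. Malajovich and M. Wschebor. A numerical algorithm for zero counting. I: Complexity and accuracy. *J. Complexity*, 24, 2008.
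8. K. Du and R.B. Kearfott. The cluster problem in multivariate global optimization. *J. Global Optim.*, 5, 1994.
9. A.A. Ergür and T. de Wolff. A polyhedral homotopy algorithm for real zeros. *Arnold Math. J.*, 9, 2023.
10. M.E. Henderson. Multiple parameter continuation: computing implicitly defined $k$-manifolds. *Int. J. Bifurcation Chaos*, 12, 2002.
11. J. van der Hoeven and G. Lecerf. On the complexity exponent of polynomial system solving. *Found. Comput. Math.*, 21, 2021.
12. R. Kannan and P.I. Barton. The cluster problem in constrained global optimization. *J. Global Optim.*, 69, 2017.
13. J. Kent-Dobias. On the topology of solutions to random continuous constraint satisfaction problems. arXiv:2409.12781, 2024.
14. C.D. Maranas and C.A. Floudas. Finding all solutions of nonlinearly constrained systems of equations. *J. Global Optim.*, 7, 1995.
15. J. Milnor. *Morse Theory*. Princeton University Press, 1963.
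16. A. Montanari and E. Subag. On Smale's 17th problem over the reals. arXiv:2405.01735, 2024.
17. G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Lecture Notes in Mathematics* 1206, Springer, 1986.
18. M. Shub and S. Smale. Complexity of Bezout's theorem II: Volumes and probabilities. In *Computational Algebraic Geometry*, Birkhäuser, 1993.
19. J. Xu and C. Yap. Effective subdivision algorithm for isolating zeros of real systems of equations, with complexity analysis. arXiv:1905.03505, 2019.
20. Z. Bai and J.W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2nd edition, 2010.
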